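# Discounted and Ergodic Maximum Principles for Partially Observed Forward-Backward Systems with Jumps That Are Stabilizable through the Unobserved Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite horizon control of a partially observed forward-backward stochastic system with jumps, correlated noises and a convex control domain. The observation drift is bounded but need not decay. We prove a maximum principle when the discount rate and the monotonicity constant of the backward equation exceed explicit thresholds. These depend on the growth of the data and on that of the linearized state after stabilization through the unobserved noise. For bounded cost data and uniformly nondegenerate unobserved noise, all positive rates are allowed. For linear dynamics with additive noise and bounded running costs, the threshold is exact.

We then remove the discount. Here the system is autonomous, the control domain is compact, the cost data and noise coefficients are bounded, the drift is dissipative at infinity, and the unobserved noise is uniformly nondegenerate. Every weakly overtaking optimal control is shown to satisfy a pointwise maximum principle whose adjoint processes stay bounded in mean.

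## 1. Introduction

On a finite horizon, the maximum principle under partial observation is well developed. Tang [17] treated correlated noises, and Wang, Wu and Xiong [19] treated forward-backward systems. Zheng and Shi [21] allowed jumps and nonconvex domains. Qian, Yin, Cao and Zhang [15] recently considered infinite dimensional states.

Less is known on an infinite horizon, where the normal form of the principle can fail even without noise (Halkin [9]). Haadem, Øksendal and Proske [7] work with a fixed information flow and assume a limit condition on the adjoint. Under full observation, Orrieri and Veverka [13] study discounted problems, and Orrieri, Tessitore and Veverka [12] study ergodic problems with contracting dynamics. Ergodic control under partial observation has been approached by dynamic programming, notably by Borkar [3] and Borkar and Budhiraja [4].

The closest result is Theorem 3.4 of Zheng and Shi [20], for partially observed forward-backward systems with jumps. Their discount rate $\beta$ must be large, and the monotonicity constant $\mu$ of the backward equation must exceed $\beta/2$. Their observation drift is multiplied by $e^{-\beta t/2}$, so the sensor eventually stops supplying information. The correlation coefficient and the Lipschitz coefficients of the generator must be square integrable in time.

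We drop all these decay conditions and obtain the following results.

(1) The discounted principle holds above thresholds involving only the growth of the data and the instability that feedback through the unobserved noise cannot remove (Theorem 3.1). This includes the large-discount regime of [20]. For bounded cost data and uniformly nondegenerate unobserved noise, it includes all $\beta,\mu>0$.

(2) For linear dynamics with additive noise and bounded running costs, the resulting rank condition is necessary and sufficient (Theorem 3.2).

(3) Our main result, Theorem 4.1, treats $\beta=0$ and any $\mu>0$ for the full forward-backward system on $\mathbb R^d$. It assumes autonomous coefficients, a compact control domain, bounded cost data and noise coefficients, uniformly nondegenerate unobserved noise, and dissipativity at infinity. Neither contraction of trajectories nor stability of the filter is assumed. We know of no earlier undiscounted maximum principle of this kind under noisy observation, even without the backward equation.

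Several tools are borrowed. The linearization of backward equations follows Briand and Hu [5] and Royer [16]. Identity (3.3) is an adjoint version of the formula $z=\sigma^\top\nabla y$ of Pardoux and Peng [14]. Damping a variation by shifting the noise is an idea used by Hairer and Mattingly [8], and our coupling is of the type in [2, 18]. Debussche, Hu and Tessitore [6] used nondegeneracy in place of contraction for ergodic BSDEs. Limits of finite horizon adjoints appear in deterministic overtaking problems; see Khlopin [10]. The Appendix uses a construction similar to the self-generating sets of [1].

Section 2 sets up the problem. Sections 3 and 4 treat the discounted and undiscounted cases, and Section 5 compares them with earlier work.

## 2. Problem formulation and preliminaries

Let $(\Omega,(\mathcal F_t),\mathbb P)$ be the augmented canonical space of independent Brownian motions $W,\xi$, of dimensions $d_1,d_2$, and an independent Poisson measure $N$ with finite intensity $\nu$ on a Polish space. For $\zeta=(z,\tilde z,\gamma)$ in $\mathbb H=\mathbb R^{d_1}\times\mathbb R^{d_2}\times L^2(\nu)$, write
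$$\zeta\,d\mathcal W=z\,dW+\tilde z\,d\xi+\int\gamma(e)\tilde N(de,dt).$$
With $\Sigma=(\sigma,\tilde\sigma,l)$ and $\tilde b=b-\tilde\sigma h$, the system is
$$
\begin{aligned}
dx_t&=\tilde b(t,x_t,u_t)dt+\Sigma(t,x_{t-},u_t)d\mathcal W_t,&&x_0\in\mathbb R^d,\\
-dy_t&=g(t,x_t,y_t,\zeta_t,u_t)dt-\zeta_t\,d\mathcal W_t,&&t\ge0,\\
dZ_t&=Z_th(t,x_t,u_t)\cdot d\xi_t,&&Z_0=1,
\end{aligned}\tag{2.1}
$$
where $y$ is scalar. Left limits in integrands are understood from now on.

The physical measure is $\mathbb P^u=Z_T\mathbb P$ on each $\mathcal F_T$. Under it, the observation satisfies $d\xi=h\,dt+d\tilde W$ for a Brownian motion $\tilde W$, and $x$ has drift $b$. No density on $\mathcal F_\infty$ is needed.

Let $U$ be a convex Borel subset of a Euclidean space. An admissible control is an $(\mathcal F^\xi_t)$-predictable $U$-valued process with $\mathbb E\int_0^\infty e^{-\delta t}|u_t|^sdt<\infty$ for all $\delta>0$ and $s\ge1$. For $\beta>0$, put $D_t=e^{-\beta t}Z_t$ and
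$$J(u)=\phi(y_0)+\mathbb E\int_0^\infty D_tf(t,x_t,y_t,\zeta_t,u_t)dt.$$
Let $\mathcal V(u)$ be the convex set of bounded processes $v$ that vanish after a deterministic time and make $u+v$ admissible.

The following two assumptions hold throughout.

**(H1)** The Borel maps $b,\sigma,\tilde\sigma,l,h$ are $C^1$ in $(x,u)$ with bounded derivatives, and $\tilde\sigma,h$ are bounded. At some point $(x,u)=(0,u_*)$, the quantities $b$, $\sigma$ and each $\|l\|_{L^s(\nu)}$, $s<\infty$, are bounded in $t$.

**(H2)** The Borel maps $f,g$ are $C^1$ functions of $(x,y,z,\tilde z,\int\gamma\,d\nu,u)$ for each $t$, and $\phi\in C^1$. The derivatives of $g$ are bounded, $g_y\le-\mu<0$ and $g_\gamma\ge-1$. For some $\vartheta\ge0$ and $\Phi=(1+|x|+|u|)^\vartheta$,
$$|g|+|f|^{1/2}+|\nabla f|\le C(\Phi+|y|+|\zeta|).$$

By bounded cost data we mean that $f$, $\nabla f$ and $g(t,x,0,0,u)$ are bounded, so that $\vartheta=0$ is allowed. Set $c=\max\{\sup|h|^2,\sup|g_\zeta|_{\mathbb H}^2\}$. In the discounted problem we also assume the following for some $r\ge6$.

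**(H3)** There is $a\ge0$ such that, for each $x_0$ and admissible $u$,
$$\mathbb E\int_j^{j+1}\Phi(x_t,u_t)^rdt\le Ce^{raj},\qquad j\in\mathbb N.$$
The same constant works for all *nearby data*, meaning initial states and controls within uniform distance one of $(x_0,u)$.

**(H4)** There are $\kappa\in\mathbb R$ and a Borel matrix $K(t,x,u)$, continuous in $(x,u)$, with $K$ and $\sigma K$ bounded and the following property. Along every admissible trajectory, the solution of
$$d\Psi_{j,t}=(\tilde b_x-\sigma K)\Psi_{j,t}dt+\Sigma_x\Psi_{j,t}\,d\mathcal W_t,\qquad\Psi_{j,j}=I,$$
satisfies $\mathbb E[|\Psi_{j,t}|^r\mid\mathcal F_j]\le Ce^{r\kappa(t-j)}$, with a common constant $C$.

**(H5)** $\omega_0:=\min\{\mu-a,\beta-2a\}-3c/r>\max\{\kappa,0\}$.

The feedback $K$ is only a device of the proof and is not available to the controller. Corollary 3.1 verifies (H3)–(H5) in concrete cases.

Write $s'$ for the conjugate exponent of $s$, $\|\cdot\|_s$ for the $L^s(\mathbb P)$ norm, $\langle x\rangle=(1+|x|^2)^{1/2}$, and
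$$\|F\|_{s,j}=\Big\|\int_j^{j+1}|F_t|dt\Big\|_s,\qquad [Y,\zeta]_{s,j}=\Big\|\sup_{[j,j+1]}|Y|\Big\|_s+\Big\|\int_j^{j+1}\zeta\,d\mathcal W\Big\|_s.$$
A solution on $[0,\infty)$ means a solution on every bounded interval, with these norms finite for some $s>1$.

We recall the standard local theory. Since $\nu$ is finite, the Burkholder–Davis–Gundy and Kunita inequalities for $s\ge2$, and duality for $1<s<2$, give
$$\Big\|\int_j^{j+1}\zeta\,d\mathcal W\Big\|_s\asymp\Big\|\Big(\int_j^{j+1}(|z|^2+|\tilde z|^2)dt\Big)^{1/2}\Big\|_s+\Big(\mathbb E\int_j^{j+1}\!\!\int|\gamma|^sd\nu\,dt\Big)^{1/s}.$$
Doob's inequality, martingale representation and contraction on short intervals then make Lipschitz SDEs and BSDEs well posed in $L^s$ on bounded intervals. A linear BSDE with bounded coefficients and free term $F$ satisfies
$$[Y,\zeta]_{s,j}\le C(\|Y_{j+1}\|_s+\|F\|_{s,j}).\tag{2.2}$$
Solutions of linear equations converge when the data converge and the uniformly bounded coefficients converge in measure. We call this *local stability*. The processes $x,Z,1/Z$ have all moments on bounded intervals.

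Call a predictable $\mathbb H$-valued process $\theta$ a *kernel* if $|\theta|^2\le c$ and its jump component is bounded and at least $-1$. Its stochastic exponential is a nonnegative martingale, and
$$\mathbb E[\mathscr E_{t,T}^{s'}\mid\mathcal F_t]^{1/s'}\le e^{c(T-t)/s},\qquad s\ge2.\tag{2.3}$$
This follows from Itô's formula and the inequality $(1+w)^{s'}\le1+s'w+(s'-1)w^2$ for $w\ge-1$.

**Lemma 2.1.** *Let $s\ge2$, let $\theta$ be a kernel, and let $\varrho\ge\mu_0$ be a bounded predictable process. Put $\delta=\mu_0-c/s$. An $L^s$ solution of*
$$-dY=(-\varrho Y+\langle\theta,\zeta\rangle+F)dt-\zeta\,d\mathcal W$$
*satisfies, for integers $j<k$,*
$$[Y,\zeta]_{s,j}\le Ce^{-\delta(k-j)}\|Y_k\|_s+C\sum_{i=j}^{k-1}e^{-\delta(i-j)}\|F\|_{s,i}.$$

*Proof.* With $\Lambda_{t,T}=e^{-\int_t^T\varrho}\mathscr E_{t,T}$, Itô's formula gives
$$Y_t=\mathbb E\Big[\Lambda_{t,k}Y_k+\int_t^k\Lambda_{t,\tau}F_\tau\,d\tau\,\Big|\,\mathcal F_t\Big].\tag{2.4}$$
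Take $t=j+1$ and pass to absolute values. On $[i,i+1]$, the martingale property lets us replace $\mathscr E_{t,\tau}$ by $\mathscr E_{t,i+1}$. Now apply the conditional Hölder inequality, (2.3) and (2.2). ∎

The remaining running cost is described by
$$-dQ=(f-\beta Q+h\cdot\tilde M)dt-\Theta\,d\mathcal W,\qquad\Theta=(M,\tilde M,\hat M).\tag{2.5}$$
For an integer $T$, the *truncated problem* imposes $y_T=Q_T=0$ and has cost $J^T=\phi(y_0)+Q_0$. Its backward components are extended by zero after $T$.

**Lemma 2.2.** *Under (H1)–(H5), the backward equations in (2.1) and (2.5) have unique solutions with*
$$[y,\zeta]_{r,j}\le Ce^{aj},\qquad[Q,\Theta]_{r/2,j}\le Ce^{2aj},\tag{2.6}$$
*and $J=\phi(y_0)+Q_0$. Truncated solutions satisfy (2.6) uniformly in $T$ and in nearby data. If $T_n\to\infty$ and $(x_0^n,u^n)\to(x_0,u)$ uniformly, they converge in these norms for each $j$.*

*Proof.* Linearize $g$ in $(y,\zeta)$. Lemma 2.1 applies with $s=r$, $\mu_0=\mu$ and $F=\mathbf 1_{t\le T}\,g(t,x,0,0,u)$. Since $\mu-c/r>a$, it gives the first bound for truncated solutions. Applied to differences, it gives convergence as $T\to\infty$ and uniqueness.

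With varying data, the free term of the equation for $y^n-y$ is
$$g(t,x^n,y,\zeta,u^n)-g(t,x,y,\zeta,u)-\mathbf 1_{t>T_n}g(t,x^n,0,0,u^n).$$
Its norm $\|\cdot\|_{r,j}$ is at most $Ce^{aj}$ and tends to zero for each $j$. Dominated convergence in the sum of Lemma 2.1 proves convergence.

Next, $\|f\|_{r/2,j}\le Ce^{2aj}$ and $\beta-2c/r>2a$. The same arguments therefore apply to $Q$. The free term for $Q^n-Q$ is $\mathbf 1_{t\le T_n}f^n-f+(h^n-h)\cdot\tilde M$. Finally, the integral in $J$ converges absolutely by (2.3), and (2.4) identifies it with $Q_0$. ∎

## 3. Discounted maximum principle

### 3.1 Finite horizon variations

Define the Hamiltonian
$$H=pg+q\cdot\tilde b+\langle\chi,\Sigma\rangle+D(f+h\cdot\tilde M).$$
The adjoint system consists of (2.5) and
$$dp=H_y\,dt+H_\zeta\,d\mathcal W,\quad p_0=\phi'(y_0),\qquad\quad-dq=H_x\,dt-\chi\,d\mathcal W.\tag{3.1}$$
In the truncated problem we set $q_T=0$, and (3.1) has a unique $L^2$ solution on $[0,T]$.

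**Lemma 3.1.** *In the truncated problem, for $\hat x\in\mathbb R^d$ and $v\in\mathcal V(u)$,*
$$\frac d{d\epsilon}\Big|_{0+}J^T(x_0+\epsilon\hat x,u+\epsilon v)=q_0\cdot\hat x+\mathbb E\int_0^TH_u\cdot v\,dt.\tag{3.2}$$
*Moreover,*
$$\sigma^\top q=pz+DM,\qquad dt\otimes d\mathbb P\text{-a.e.}\tag{3.3}$$

*Proof.* Let $\eta$ be bounded and $(\mathcal F_t)$-predictable. Besides perturbing $(x_0,u)$, replace $dW$ by $dW+\epsilon\eta\,dt$ in the equations for $x,y,Q$. The difference quotients solve linear equations whose coefficients are averaged derivatives. By local stability and the growth of $\nabla f$, they converge successively, in every $L^s$, to the solution of
$$
\begin{aligned}
dx^1&=(\tilde b_xx^1+\tilde b_uv+\sigma\eta)dt+(\Sigma_xx^1+\Sigma_uv)d\mathcal W,\\
-dy^1&=(g^1-z\cdot\eta)dt-\zeta^1d\mathcal W,\\
-dQ^1&=(f^1+h^1\cdot\tilde M-M\cdot\eta-\beta Q^1+h\cdot\tilde M^1)dt-\Theta^1d\mathcal W,
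\end{aligned}
$$
with $x^1_0=\hat x$ and $y^1_T=Q^1_T=0$. Here $g^1,f^1,h^1$ are the differentials in the direction $(x^1,y^1,\zeta^1,v)$.

Apply Itô's formula to $q\cdot x^1-py^1-DQ^1$, which vanishes at $T$. The terms containing the variations cancel, leaving
$$\phi'(y_0)y_0^1+Q_0^1=q_0\cdot\hat x+\mathbb E\int_0^T\big[H_u\cdot v+(\sigma^\top q-pz-DM)\cdot\eta\big]dt.\tag{3.4}$$
Taking $\eta=0$ gives (3.2).

Now take $\hat x=0$, $v=0$ and $\eta=\eta_*\mathbf 1_B\mathbf 1_{(t_1,t_2]}$, where $\eta_*$ is a constant vector and $B$ is determined by the paths up to $t_1$. The map
$$(W,\xi,N)\mapsto\Big(W+\epsilon\int_0^\cdot\eta\,dt,\ \xi,\ N\Big)$$
is an adapted bijection with adapted inverse. By Girsanov's theorem, its law is equivalent to $\mathbb P$, with a density having all moments. It leaves $u$ unchanged, because $u$ depends only on $\xi$.

Composing the unperturbed solution with this map therefore gives the perturbed solution. The constants $y_0,Q_0$ do not change, so the left side of (3.4) is zero. Since the sets $(t_1,t_2]\times B$ generate the predictable sets up to null sets, (3.3) follows. ∎

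### 3.2 Estimates uniform in the horizon

Fix $\omega$ with $\max\{\kappa,0\}<\omega<\omega_0$, and put
$$G^0=pg_x+D(f_x+h_x^\top\tilde M),\qquad G=G^0+K^\top(pz+DM).$$

**Lemma 3.2.** *Under (H1)–(H5), the truncated adjoints satisfy, for $j<T$,*
$$q_j=\mathbb E\Big[\int_j^T\Psi_{j,t}^\top G_t\,dt\,\Big|\,\mathcal F_j\Big],\tag{3.5}$$
$$e^{aj}\Big\|\sup_{[j,j+1]}|p|\Big\|_{(r/2)'}+\|G\|_{r',j}+\|q_j\|_{r'}\le Ce^{-\omega j},\tag{3.6}$$
*uniformly in $T$ and in nearby data. If $\vartheta=0$, then $C$ is independent of $(x_0,u)$.*

*Proof.* By (2.3) and Doob's inequality, $\|\sup_{[j,j+1]}D\|_{(r/3)'}\le Ce^{-(\beta-3c/r)j}$. With (2.6), this gives
$$\Big\|\Big(\int_j^{j+1}D^2|\nabla f|^2dt\Big)^{1/2}\Big\|_{(r/2)'}\le Ce^{-(\beta-a-3c/r)j}.$$
On $[j,j+1]$, split $p$ into the solution started from zero and the homogeneous part $p_je^{\int g_y}\mathscr E$, whose kernel is $g_\zeta$. Then
$$\|p_{j+1}\|_{(r/2)'}\le e^{-(\mu-2c/r)}\|p_j\|_{(r/2)'}+Ce^{-(\beta-a-3c/r)j}.$$
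Both rates exceed $\omega+a$, which proves the bound for $p$. The bound for $G$ follows from (2.6) and Hölder's inequality, because
$$\frac1{r'}=\frac1{(r/2)'}+\frac1r=\frac1{(r/3)'}+\frac2r.$$

By (3.3), $H_x=(\tilde b_x-\sigma K)^\top q+\Sigma_x^*\chi+G$. Itô's formula for $\Psi_{j,t}^\top q_t$ now gives (3.5). By (H4), the local estimate for $\Psi$ and the conditional Hölder inequality,
$$\Big\|\mathbb E\Big[\int_i^{i+1}|\Psi_{j,t}||G_t|dt\,\Big|\,\mathcal F_j\Big]\Big\|_{r'}\le Ce^{\kappa(i-j)-\omega i}.\tag{3.7}$$
Summing over $i\ge j$ bounds $q_j$. The data $(x_0,u)$ enter the constants only through (H3). ∎

### 3.3 Infinite horizon adjoint equations and the maximum principle

**Theorem 3.1.** *Assume (H1)–(H5). For each admissible $u$, the adjoint system has a unique solution on $[0,\infty)$ satisfying (2.6), (3.3) and $\|q_j\|_{r'}\le Ce^{-\omega j}$. It satisfies (3.6), and (3.2) and (3.5) hold with $T=\infty$ and $J^\infty=J$.*

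*If $J(\bar u)\le J(\bar u+v)$ for all $v\in\mathcal V(\bar u)$, then along $\bar u$,*
$$\mathbb E[H_u(t)\mid\mathcal F_t^\xi]\cdot(w-\bar u_t)\ge0\quad\text{for all }w\in U,\qquad dt\otimes d\mathbb P\text{-a.e.}\tag{3.8}$$

*Proof.* Lemma 2.2 determines $(Q,\Theta)$, and (3.1) determines $p$. Take any $T_n\to\infty$ and $\epsilon_n\to0$. Use a superscript $n$ for the truncated problem with data $(x_0+\epsilon_n\hat x,u+\epsilon_nv)$.

By Lemma 2.2 and (H2), $\nabla f^n\to\nabla f$ in $L^r(\Omega;L^2(0,j))$ for every $j$. The processes $x^n,D^n,\Psi^n$ converge locally with all moments. Hence $p^n\to p$ locally uniformly in $L^2$, and $G^{0,n},G^n$ converge in each norm $\|\cdot\|_{r',j}$.

By (3.7) and dominated convergence, $q^n_j$ converges in $L^1$ to the right side of (3.5) with $T=\infty$. By (3.6), it converges in every $L^s$ with $s<r'$. Local stability shows that $(q^n,\chi^n)$ converges on each bounded interval to a solution of (3.1). Relations (3.3) and (3.6) pass to the limit, and $H_u^n\to H_u$ locally in $L^1$.

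For uniqueness, the difference of two solutions satisfying (3.3) obeys $\Delta q_j=\mathbb E[\Psi_{j,i}^\top\Delta q_i\mid\mathcal F_j]$. This tends to zero as $i\to\infty$, since $\omega>\kappa$.

Given $\delta_n\downarrow0$, choose $T_n\to\infty$ so that $|J^{T_n}-J|\le\delta_n^2$ at both $\epsilon=0$ and $\epsilon=\delta_n$. By the mean value theorem, the difference quotient of $J$ is within $2\delta_n$ of the derivative of $J^{T_n}$ at some $\epsilon_n\in(0,\delta_n)$. The convergence just proved gives (3.2) for $J$.

For an optimal $\bar u$, we get $\mathbb E\int_0^\infty H_u\cdot v\,dt\ge0$. Take
$$v=(w-\bar u)\mathbf 1_B\mathbf 1_{\{t\le k,\ |\bar u_t|\le k\}},$$
with $B$ any $(\mathcal F_t^\xi)$-predictable set and $w$ in a countable dense subset of $U$. This yields (3.8). ∎

**Corollary 3.1.** *Under (H1)–(H2), Theorem 3.1 applies in each of the following cases.*

*(a) Both $\beta$ and $\mu$ exceed a constant depending only on $c$, $\vartheta$ and the bounds in (H1).*

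*(b) The rates $\beta,\mu>0$ are arbitrary and $\sigma\sigma^\top\ge c_0I$ with $c_0>0$. In addition, either $\vartheta=0$, or $\sigma,l$ are bounded and $x\cdot b\le C(1+|x|)(1+|u|)$.*

*(c) We have $\vartheta=0$, the matrices $\sigma$ and $\tilde b_x=A$ are constant, $\Sigma_x=0$, and $\operatorname{rank}[A-\lambda I,\sigma]=d$ whenever $\operatorname{Re}\lambda\ge\min\{\beta,\mu\}$.*

*Proof.* (a) Take $K=0$ and $r=6$. Gronwall's inequality supplies $a$ and $\kappa$.

(b) The choice $K=L\sigma^\top(\sigma\sigma^\top)^{-1}$ multiplies the unstabilized flow by $e^{-L(t-j)}$. For any $r$, a large $L$ gives $\kappa=0$. If $\vartheta=0$, take $a=0$. Otherwise Itô's and Young's inequalities give, for all $s\ge2$ and $\delta>0$,
$$\tfrac d{dt}\mathbb E\langle x_t\rangle^s\le\delta\,\mathbb E\langle x_t\rangle^s+C_{s,\delta}\,\mathbb E(1+|u_t|)^s.$$
Thus any $a>0$ is allowed. Take $a$ small and $r$ large.

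(c) By the Hautus stabilizability test, there is a constant $K$ for which all eigenvalues of $A-\sigma K$ have real part below $\min\{\beta,\mu\}$. The flow $\Psi$ is deterministic, so $\kappa$ does not depend on $r$. Take $a=0$ and $r$ large. ∎

**Theorem 3.2.** *Fix matrices $A,\sigma$ and a rate $\beta>0$. Consider all problems with*
$$dx=(Ax+B(t)u)dt+\sigma\,dW,$$
*where $B$ is bounded, $U$ is compact and convex, $h$ satisfies (H1), $g=-\beta y$, $\phi=0$, and $f(t,x,u)$ is bounded with bounded continuous derivatives in $(x,u)$. The following are equivalent.*

*(i) $\operatorname{rank}[A-\lambda I,\sigma]=d$ whenever $\operatorname{Re}\lambda\ge\beta$.*

*(ii) Every optimal control of every such problem satisfies (3.8) for some solution of the adjoint system, with no condition imposed at infinity.*

*Proof.* Corollary 3.1(c) shows that (i) implies (ii).

If (i) fails, choose $w_*\ne0$ with $\sigma^\top w_*=0$ and $A^\top w_*=(\lambda_1+i\lambda_2)w_*$, where $\lambda_1\ge\beta$. Take $w_*$ real if $\lambda_2=0$. The vector $w(t)=\operatorname{Re}(e^{-i\lambda_2t}w_*)$ is bounded, never vanishes, and solves $\dot w+A^\top w=\lambda_1w$. Let $\Pi(t)$ be the orthogonal projection onto $w(t)^\perp$. Choose $h=0$ and
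$$U=[0,1]\times[-1,1]^d,\qquad B(t)(u',u'')=u'w(t)+\Pi(t)u'',\qquad f=\arctan(w(t)\cdot x).$$
Then $X=w\cdot x$ solves $\dot X=\lambda_1X+|w|^2u'$, so $\bar u=0$ is optimal.

Taking expectations in (3.8) would give $\mathbb Eq_t=\psi(t)w(t)$ with $\psi\ge0$. The adjoint equation gives $-\dot\psi=\lambda_1\psi+e^{-\beta t}$. Hence
$$e^{\lambda_1t}\psi(t)=\psi(0)-\int_0^te^{(\lambda_1-\beta)\tau}d\tau\longrightarrow-\infty,$$
a contradiction. ∎

## 4. Ergodic maximum principle

We now take $\beta=0$, so that $D=Z$. Throughout this section we assume (H1), (H2) and the following.

**(E)** The coefficients do not depend on $t$, and $U$ is compact. The functions $\sigma,l,f,\nabla f$ and $g(x,0,0,u)$ are bounded. For some $c_0>0$,
$$\sigma\sigma^\top\ge c_0I,\qquad x\cdot b(x,u)\le C-c_0|x|^2.$$

Adding a constant to $f$ and rescaling the cost, we may assume $0\le f\le1$. By Lemma 2.2, Corollary 3.1(b) and (2.4), the infinite horizon solution $y$ exists and is bounded by $\sup|g(\cdot,0,0,\cdot)|/\mu$.

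Write $\mathbb P^{x,u}$, $\mathbb E^{x,u}$ and $\|\cdot\|_s^{x,u}$ for the physical measure, expectation and norms when the initial state is $x$. Using the infinite horizon solution $(y,\zeta)$, define
$$Y(x,u)=y_0,\qquad I_T(x,u)=\mathbb E^{x,u}\int_0^Tf\,dt,\qquad\mathcal J_T(u)=\phi(Y(x_0,u))+I_T(x_0,u).$$

**Definition 4.1.** A control $\bar u$ is *weakly overtaking optimal* if $\limsup_{T\to\infty}[\mathcal J_T(u)-\mathcal J_T(\bar u)]\ge0$ for every admissible $u$.

Regard controls as Borel nonanticipating functionals of $\xi$. For an integer $k$, let $u^k$ be the control obtained by freezing $\xi|_{[0,k]}$ and restarting time at $k$. Independence of increments and uniqueness give
$$y_k=Y(x_k,u^k),\qquad I_T(x,u)=I_k(x,u)+\mathbb E^{x,u}I_{T-k}(x_k,u^k).\tag{4.1}$$
A control can remember an observation forever, so in general the dependence of $I_T(x,u)$ on $x$ grows with $T$. We will show that optimality prevents this growth.

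### 4.1 Estimates of the relative cost

Fix $r\ge6$ with $r>4c/\mu$.

**Lemma 4.1.** *The following hold with constants independent of $u$ and $k$.*

*(i) For $m\ge1$, under both $\mathbb P$ and $\mathbb P^{x,u}$, the conditional expectation of $\langle x_{k+1}\rangle^m$ given $\mathcal F_k$ is at most $e^{-c_0m/2}\langle x_k\rangle^m+C_m$.*

*(ii) Fix $x$ and $u$, and solve the backward equation on $[0,k]$ with two bounded terminal values differing by $\Delta$. The resulting values of $y_0$, and of $\mathbb E^{x,u}\int_0^kf\,dt$, differ by at most $C\|\Delta\|_r^{x,u}$.*

*(iii) The functions $Y(\cdot,u)$ and $I_1(\cdot,u)$ are Lipschitz.*

*(iv) For $|x|,|x'|\le R$ and $L>0$, there is an event $O\in\mathcal F_1$ with $\mathbb P(O)\le C_R|x-x'|/L$ such that*
$$\mathbb E^{x,u}F\le e^L\,\mathbb E^{x',u}F+\mathbb E^{x,u}[F\mathbf 1_O]$$
*for every nonnegative Borel functional $F$ of $(\xi|_{[0,1]},x_1)$.*

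*Proof.* (i) Under either measure, the generator applied to $\langle x\rangle^m$ is at most $-\frac{c_0m}2\langle x\rangle^m+C_m$.

(ii) Under $\mathbb P^{x,u}$, the difference solves a homogeneous linear BSDE whose kernel has squared norm at most $4c$. Lemma 2.1 bounds its norm on $[j,j+1]$ by $Ce^{-(\mu-4c/r)(k-j)}\|\Delta\|_r^{x,u}$. Sum over $j$ and use that $f$ is Lipschitz.

(iii) Both functions are costs covered by Corollary 3.1(b) with $\vartheta=0$. For $I_1$, use discount rate one and running cost $e^tf\mathbf 1_{t\le1}$. By Theorem 3.1 their gradients are the corresponding $q_0$, which (3.6) bounds uniformly.

(iv) Let $x_t$ start from $x$. Put $x'_t=x_t-(1-t)\delta_t$, where $\delta_0=x-x'$ and
$$d\delta=\frac{\tilde b(x_t,u_t)-\tilde b(x'_t,u_t)}{1-t}dt+\frac{\Sigma(x_t,u_t)-\Sigma(x'_t,u_t)}{1-t}d\mathcal W.$$
The coefficients are uniformly Lipschitz in $\delta$ and vanish at $\delta=0$. Thus $\mathbb E\sup_{t\le1}|\delta_t|^2\le C|x-x'|^2$ and $x'_1=x_1$.

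Set $\eta=\sigma^\top(\sigma\sigma^\top)^{-1}(x'_t,u_t)\delta_t$. Then $x'_t$ solves the state equation with $dW+\eta\,dt$ in place of $dW$. Let $Z'$ be its likelihood process, let $\mathscr E$ be the stochastic exponential of $-\int\eta\,dW$, and put $\Xi=\log(Z_1/(\mathscr E_1Z'_1))$. Since $h$ is bounded and Lipschitz, $\mathbb E|\Xi|\le C_R|x-x'|$.

Stop the shift when $\int|\eta|^2dt$ reaches $n$, and apply Girsanov's theorem. Discard the event on which stopping occurs and let $n\to\infty$. This gives
$$\mathbb E[e^{-\Xi}Z_1F(\xi,x_1)]\le\mathbb E^{x',u}F.$$
Take $O=\{\Xi>L\}$. ∎

For integers $T\ge0$, define the relative cost $\rho_T$ by
$$V_T=\inf_{x,u}[I_T(x,u)+\langle x\rangle],\qquad\rho_T(x,u)=I_T(x,u)+\langle x\rangle-V_T\ge0.$$
We have $V_0=1$ and $0\le V_T-V_{T-1}\le1$. With $F=\rho_{T-1}(x_1,u^1)$, (4.1) gives
$$\rho_T(x,u)=\mathbb E^{x,u}F+\langle x\rangle-\mathbb E^{x,u}\langle x_1\rangle+I_1(x,u)-(V_T-V_{T-1}).\tag{4.2}$$
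By Lemma 4.1(i), all points with $\rho_T(x,u)\le1$ therefore lie in one fixed ball $B_0$.

Fix $1<s_1<s_2<s_3<r'$. There is $C_1$ such that every $\mathcal F^\xi_{k+1}$-measurable $X\ge0$ satisfies
$$\mathbb E[X^{s_1}\mid\mathcal F_k^\xi]^{1/s_1}\le C_1\,\mathbb E^{x,u}[X^{s_2}\mid\mathcal F_k^\xi]^{1/s_2}.\tag{4.3}$$
Indeed, $Z_k/Z_{k+1}$ has bounded conditional moments, so Hölder's inequality gives (4.3) with conditioning on $\mathcal F_k$. The left side is $\mathcal F_k^\xi$-measurable. Raise both sides to the power $s_2$ and condition on $\mathcal F_k^\xi$ under $\mathbb P^{x,u}$.

For $m\ge1$, put
$$A_T(u)=\sup_x\frac{\rho_T(x,u)}{\langle x\rangle^m}\le T+1,\qquad\hat A_T(u)=\|A_{T-1}(u^1)\|_{s_1}.$$

**Lemma 4.2.** *One can fix $m$ and $R_1$ so that the following hold uniformly in $T\ge1$ and $u$.*

*(a) $A_T\le C(1+\hat A_T)$.*

*(b) For all $R,\varepsilon>0$, $\ \max_{|x|\le R}\rho_T\le C_{R,\varepsilon}(1+\min_{|x|\le R}\rho_T)+\varepsilon\hat A_T$.*

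*(c) For $R\ge R_1$, $\ A_T\le C_R(1+\min_{|x|\le R}\rho_T)+\hat A_T/(4C_1)$.*

*(d) Any family of functions $\rho_T(\cdot,u)$ with $\hat A_T(u)$ bounded is locally equicontinuous.*

*Proof.* Let $1/s_1+3/s_4=1$. We have $F\le A_{T-1}(u^1)\langle x_1\rangle^m$. Hölder's inequality under $\mathbb P$ and Lemma 4.1(i) give, for any $O\in\mathcal F_1$,
$$\mathbb E^{x,u}[F\mathbf 1_O]\le C_2\hat A_T\,\big(e^{-c_0m/2}\langle x\rangle^m+C_m\big)\,\mathbb P(O)^{1/s_4}.\tag{4.4}$$
Here $C_2$ bounds $\|Z_1\|_{s_4}$ and is independent of $m$. Fix $m$ with $C_1C_2e^{-c_0m/2}\le1/8$.

Taking $O=\Omega$ and using (4.2) proves (a). It also shows that, for $R_1$ large and $|x|\ge R_1$,
$$\rho_T(x,u)\le\big(C+\hat A_T/(4C_1)\big)\langle x\rangle^m.$$
Combining (4.2), (4.4) and Lemma 4.1(iv) with large $L$ proves (b). Then (c) follows from (b) and the last display.

For (d), use Lemma 4.1(iv) with $L=|x-x'|^{1/2}$ for both expectations in (4.2), and Lemma 4.1(iii) for $I_1$. ∎

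The next lemma turns a bound at one point of a ball into a bound on the whole space.

**Lemma 4.3.** *There are $m'\ge m+1$ and $R,R'\ge1$ with the following property. Given $x,u,T$, define*
$$\Pi_k=\mathbb E^{x,u}[\langle x_k\rangle^{m'}\mid\mathcal F_k^\xi],\qquad S_k=\mathbf 1_{\{\Pi_k\le R'\}}\min_{|x'|\le R}\rho_{T-k}(x',u^k).$$
*Then $\mathbb P^{x,u}(|x_k|\le R\mid\mathcal F_k^\xi)\ge1/2$ on $\{\Pi_k\le R'\}$, and*
$$\max_{1\le k\le T}\|A_{T-k}(u^k)\|_{s_2}^{x,u}\le C_x\Big(1+\max_{1\le k<T}\|S_k\|_{s_3}^{x,u}\Big).$$
*The constant $C_x$ is independent of $T,u$ and locally bounded in $x$.*

*Proof.* Once $R'$ is chosen, set $R=\max\{R_1,2R'\}$. Markov's inequality gives the first assertion.

Put $X_k=A_{T-k}(u^k)^{s_2}$, so that $X_T\le1$. Lemma 4.2(a), (c) and (4.3) give
$$X_k\le C_R(1+S_k^{s_2})+\psi_k\,\mathbb E^{x,u}[X_{k+1}\mid\mathcal F_k^\xi].\tag{4.5}$$
Here $\psi_k=1/4$ on $\{\Pi_k\le R'\}$ and $\psi_k=C_3$ elsewhere, with $C_3$ independent of $m',R,R'$.

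Let $n$ be conjugate to $s_3/s_2$. Choose $m'\ge m+1$ with $C_3^ne^{-c_0m'/2}\le1/4$, and then $R'\ge\max\{1,8C_3^nC_{m'}\}$. Lemma 4.1(i) and the tower property give
$$\mathbb E^{x,u}[\Pi_{k+1}\mid\mathcal F_k^\xi]\le e^{-c_0m'/2}\Pi_k+C_{m'}.$$
For either value of $\psi_k$, it follows that
$$\psi_k^n\,\mathbb E^{x,u}[\Pi_{k+1}+C_{m'}\mid\mathcal F_k^\xi]\le\tfrac12(\Pi_k+C_{m'}).$$
Hence $\mathbb E^{x,u}(\psi_k\cdots\psi_{j-1})^n\le C2^{-(j-k)}\langle x\rangle^{m'}$. Iterating (4.5), and noting that $S_T=0$, we get
$$\mathbb E^{x,u}X_k\le C\sum_{j=k}^T\mathbb E^{x,u}\big[\psi_k\cdots\psi_{j-1}(1+S_j^{s_2})\big].$$
Hölder's inequality and a geometric sum finish the proof. ∎

We bound $S_k$ by switching controls. Suppose that a control $w$ satisfies $\rho_{T-k}(\cdot,w)\le S\langle\cdot\rangle^{m+1}$. For $\tau>0$, let $u'$ follow $u$, except that on $B=\{S_k>\tau\}$ it starts $w$ afresh at time $k$. Then
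$$I_T(x,u)-I_T(x,u')\ge(\tau/2-SR')\,\mathbb P^{x,u}(B)-C\,\mathbb P^{x,u}(B)^{1/r}.\tag{4.6}$$
The first term comes from (4.1), $\rho\ge0$ and the first assertion of Lemma 4.3. The second accounts for the change in the cost before time $k$. It comes from Lemma 4.1(ii), since $y_k$ is bounded and changes only on $B$.

**Lemma 4.4.** *There are $\lambda\in[0,1]$ and a single admissible control $u^*$ such that, for all integers $T\ge0$ and all $x$,*
$$|V_T-\lambda T|\le C,\qquad\rho_T(x,u^*)\le C\langle x\rangle^{m+1}.$$
*In particular, $\lambda$ is the minimal long-run average cost.*

*Proof.* We first find $S\ge1$ and controls $w_T$ with
$$\rho_T(x,w_T)\le S\langle x\rangle^{m+1}.\tag{4.7}$$
We use induction on $T$, with all constants independent of $S$ and $T$. The case $T=0$ is clear.

Choose $(x^*,w_T)$ with $\rho_T(x^*,w_T)\le1/T$. Then $x^*\in B_0$, and $w_T$ minimizes $I_T(x^*,\cdot)$ up to $1/T$. For $1\le k<T$, apply (4.6) with $w=w_{T-k}$. If $\tau\ge4SR'$, the probability $P_\tau=\mathbb P^{x^*,w_T}(S_k>\tau)$ satisfies
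$$\tau P_\tau/4\le CP_\tau^{1/r}+1/T.$$
Also $P_\tau=0$ for $\tau\ge T$, because $\rho_{T-k}(0,\cdot)\le T$. Thus $P_\tau\le C\tau^{-r'}+8\tau^{-2}$, and $\|S_k\|_{s_3}^{x^*,w_T}\le CS$. Lemma 4.3 yields
$$\|A_{T-k}(w_T^k)\|_{s_2}^{x^*,w_T}\le CS,\qquad1\le k\le T.\tag{4.8}$$

By (4.3), $\hat A_T(w_T)\le CS$. Lemma 4.2(a) gives $\rho_T(x,w_T)\le C_4S\langle x\rangle^m$, which proves (4.7) for $|x|\ge C_4$. On a ball containing $B_0$ and $\{|x|\le C_4\}$, Lemma 4.2(b) with small $\varepsilon$ gives $\rho_T(x,w_T)\le C_5+S/2$. The choice $S=\max\{1,2C_5\}$ closes the induction.

Using $w_T$ followed by $w_{T'}$, together with Lemma 4.1(i), (ii), we obtain $V_{T+T'}\le V_T+V_{T'}+C$. Applying (4.1) at an approximate minimizer, which lies in $B_0$, gives $V_{T+T'}\ge V_T+V_{T'}-C$. Fekete's lemma, applied to $V_T+C$ and to $C-V_T$, proves $|V_T-\lambda T|\le C$.

The Appendix constructs $u^*$ from the controls $w_T$. ∎

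### 4.2 Variational inequality

Let $\bar u$ be weakly overtaking optimal. Write $\bar{\mathbb P},\bar{\mathbb E}$ for its physical measure and expectation.

**Lemma 4.5.** $\displaystyle\sup_{0\le k\le T}\bar{\mathbb E}\,A_{T-k}(\bar u^k)^{s_2}<\infty$, *the supremum being over both integers $k$ and $T$.*

*Proof.* Fix $1\le k<T$ and put $B=\{S_k>\tau\}$. By (4.1), $\rho\ge0$ and Lemma 4.4,
$$\rho_{T'-k}(x,\bar u^k)\ge\rho_{T-k}(x,\bar u^k)-C\qquad\text{for }|x|\le R\text{ and integers }T'\ge T.$$
Switch to $u^*$ at time $k$ on $B$. As in (4.6), this lowers $\mathcal J_{T'}$, for every real $T'\ge T$, by at least
$$(\tau/2-C)\,\bar{\mathbb P}(B)-C\,\bar{\mathbb P}(B)^{1/r}.$$
Here the fractional last interval contributes at most $\bar{\mathbb P}(B)$, and Lemma 4.1(ii) controls the change in $\phi(y_0)$.

By Definition 4.1, this quantity cannot be positive. Hence $\bar{\mathbb P}(S_k>\tau)\le C\tau^{-r'}$, uniformly in $k,T$. Lemma 4.3 proves the claim for $k\ge1$. Lemma 4.2(a) and (4.3) cover $k=0$. ∎

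The ergodic adjoint system consists of (3.1), with $D=Z$, and
$$-dQ=(f-\lambda+h\cdot\tilde M)dt-\Theta\,d\mathcal W.\tag{4.9}$$
The process $p$ is determined by its forward equation. It has all moments on bounded intervals, since $\nabla f$ is bounded.

Let $Q^{T,u}$ solve (4.9) for the control $u$, with $Q_T=0$ and $T$ real. At integer times $k\le T$,
$$|Q_k^{T,u}|=|I_{T-k}(x_k,u^k)-\lambda(T-k)|\le C\big(1+A_{\lfloor T\rfloor-k}(u^k)\big)\langle x_k\rangle^m.\tag{4.10}$$
By Lemma 4.5, Lemma 4.1(i) and Hölder's inequality, the right side for $u=\bar u$ has $L^{s_1}(\bar{\mathbb P})$ norm at most some constant $C_*$. Enlarging $C_*$, the same bound holds for $Q_t^{T,\bar u}$ at all real $t\le T$.

Call a family of tuples $(Q,\Theta,q,\chi)$ *locally bounded* if $[Q,\Theta]_{s,j}+[q,\chi]_{s,j}$ is bounded on it for every $j$ and every $1<s<s_1$. Let $\mathcal A$ be the set of solutions of the ergodic adjoint system along $\bar u$ that have these norms finite and satisfy (3.3) and
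$$\sup_t\|Q_t\|_{L^{s_1}(\bar{\mathbb P})}\le2C_*.$$

**Lemma 4.6.** *The set $\mathcal A$ is convex and compact for local weak convergence. For every $v\in\mathcal V(\bar u)$, some element of $\mathcal A$ satisfies*
$$\mathbb E\int_0^\infty H_u\cdot v\,dt\ge0.$$

*Proof.* Let $1<s<s_1$. Since $1/Z_j$ has all moments, the bound defining $\mathcal A$ and (2.2) bound $[Q,\Theta]_{s,j}$. By (3.3) and nondegeneracy,
$$|q|\le C(|p||z|+Z|M|).\tag{4.11}$$
This bounds $\int_j^{j+1}\mathbb E|q_t|^sdt$, and hence $\|q_t\|_s$ at some $t\in[j,j+1]$. The local BSDE estimate then bounds $(q,\chi)$ on $[0,j]$. Thus $\mathcal A$ is locally bounded.

For a fixed $s$, identify a solution with $(Q_0,q_0)$ and its stochastic integrals over unit intervals. This places $\mathcal A$ in a product of bounded subsets of reflexive spaces. Its defining relations are affine or convex, with coefficients having all moments, so they pass to weak limits. This proves the first assertion.

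Let $v$ vanish after an integer $k_0$. Choose $T_n\ge n$ with
$$\mathcal J_{T_n}(\bar u+v/n)-\mathcal J_{T_n}(\bar u)\ge-n^{-2}.$$
The cost $\mathcal J_{T_n}$ is covered by Corollary 3.1(b), with discount rate one and running cost $e^tf\mathbf 1_{t\le T_n}$. Replace its adjoint $(Q,\Theta)$ by $(e^{-t}Q-\lambda(T_n-t),e^{-t}\Theta)$. This gives a solution of (3.1), (3.3) and (4.9) on $[0,T_n]$ with the same Hamiltonian. By Theorem 3.1 and the mean value theorem, there is $\epsilon_n\in(0,1/n)$ such that, for large $n$, this solution along $u_n=\bar u+\epsilon_nv$ satisfies
$$\mathbb E\int_0^{k_0}H_u^n\cdot v\,dt\ge-1/n.$$

For $k\ge k_0$, we have $u_n^k=\bar u^k$, and the states at time $k$ converge with all moments. Hence (4.10) gives $\limsup_n\|Q_k^n\|_{L^{s_1}(\bar{\mathbb P})}\le C_*$. The first paragraph of the proof now shows that the sequence is locally bounded.

Pass to a locally weakly convergent subsequence. The bounded coefficients converge in measure, while $Z^n,p^n,z^n$ converge strongly with all moments in their local norms. The limit therefore solves the system along $\bar u$ and satisfies (3.3) and the required inequality.

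Finally, for any $t$ and any integer $k\ge\max\{t,k_0\}$,
$$Q_t=\bar{\mathbb E}[Q_k\mid\mathcal F_t]+Q_t^{k,\bar u}.$$
Both terms have $L^{s_1}(\bar{\mathbb P})$ norm at most $C_*$, so the limit belongs to $\mathcal A$. ∎

### 4.3 Ergodic adjoint equations and the maximum principle

**Theorem 4.1.** *Assume (H1), (H2) and (E), with any $\mu>0$. Let $\lambda$ be the minimal long-run average cost, and let $\bar u$ be weakly overtaking optimal. Then $\sup_T|\mathcal J_T(\bar u)-\lambda T|<\infty$.*

*Moreover, the ergodic adjoint system (3.1), (4.9) has a solution on $[0,\infty)$ satisfying the identity (3.3), the maximum condition*
$$\mathbb E[H_u(t)\mid\mathcal F_t^\xi]\cdot(w-\bar u_t)\ge0\quad\text{for all }w\in U,\qquad dt\otimes d\mathbb P\text{-a.e.},$$
*and, for some $s_1>1$, the bounds*
$$\sup_{t\ge0}\bar{\mathbb E}|Q_t|^{s_1}<\infty,\qquad\sup_{j\in\mathbb N}\mathbb E\int_j^{j+1}(|p_t|+|q_t|)dt<\infty.$$

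*Proof.* The first assertion follows from (4.10) at $k=0$.

We use Kneser's minimax theorem [11]. It states that $\max_X\inf_YL=\inf_Y\max_XL$ when $X$ is compact and convex, $Y$ is convex, and $L$ is affine in each variable and upper semicontinuous on $X$. Apply it to $X=\mathcal A$, $Y=\mathcal V(\bar u)$ and $L=\mathbb E\int_0^\infty H_u\cdot v\,dt$. By Lemma 4.6, one element of $\mathcal A$ satisfies $L\ge0$ for every $v$. The maximum condition follows as in Theorem 3.1.

The bound for $Q$ is part of the definition of $\mathcal A$. Since $\nabla f$ and $y$ are bounded, the conditional local estimates give
$$\mathbb E\Big[\sup_{[j,j+1]}|p|^2\,\Big|\,\mathcal F_j\Big]^{1/2}\le C(|p_j|+Z_j),\qquad\mathbb E\Big[\int_j^{j+1}|z|^2dt\,\Big|\,\mathcal F_j\Big]\le C.$$
Splitting $p$ as in Lemma 3.2 gives $\mathbb E|p_{j+1}|\le e^{-\mu}\mathbb E|p_j|+C$. Hence $\mathbb E\int_j^{j+1}|p|(1+|z|)dt\le C$.

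By (2.2) under $\bar{\mathbb P}$, also $\mathbb E\int_j^{j+1}Z|M|dt=\bar{\mathbb E}\int_j^{j+1}|M|dt\le C$. Inequality (4.11) completes the proof. ∎

## 5. Comparison with existing results and conclusion

The regime of [20] has $\beta$ large, $\mu>\beta/2$, a small Lipschitz constant in the jump variable, and observation drift $e^{-\beta t/2}h$. It falls under Corollary 3.1(a) with $\vartheta=1$. The adjoints $p,q$ of [20] are $e^{\beta t}$ times ours.

There are two differences in formulation. First, for a general convex domain the maximum condition takes the variational form (3.8). Second, the equation for $Q$ in [20] contains only a $d\xi$ integral. All three noises are needed in general, and the $dW$ integrand is the one that enters (3.3).

The arguments in [7, 20] rest on the vanishing at infinity of the pairing between the adjoint and the state variation. Here identity (3.3) takes over that role. Decay alone does not determine the adjoint. For the scalar equation $dx=(Ax+u)dt+dW$ with $A>\beta$, adding $Ce^{-At}$ to $q$ preserves both its equation and its decay bound, but violates (3.3).

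Compared with the ergodic principle of [12], Theorem 4.1 allows noisy observation, jumps, a backward component and noncontracting drifts, and its maximum condition is pointwise. In return it requires nondegenerate unobserved noise and bounded costs, and it uses the overtaking criterion. Average optimality alone cannot give a pointwise condition: any control on $[0,1]$ followed by $u^*$ attains the average $\lambda$.

Both principles are necessary conditions. We do not address the existence of optimal controls, nonconvex domains, or uniqueness of the ergodic adjoint.

## Appendix

*Construction of $u^*$ in Lemma 4.4.* For $\eta\in(0,1)$, define
$$\mathcal N_T(u)=\sum_{k=0}^T\eta^k\,\mathbb E\,A_{T-k}(u^k)^{s_1}.$$
The moments of $1/Z_k$ grow at most exponentially in $k$. By (4.8), Lemma 4.2(a) and Hölder's inequality, we can fix $\eta$ so small that $\sup_T\mathcal N_T(w_T)<\infty$. For every $u$,
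$$\mathbb E\,\mathcal N_{T-1}(u^1)\le\mathcal N_T(u)/\eta.\tag{A.1}$$

Consider the *profiles*
$$\Gamma_T(u)=\big(I_T(\cdot,u)-\lambda T,\ Y(\cdot,u)\big)$$
in the space of pairs $(\alpha,\upsilon)$ of continuous functions with norm $\sup_x(|\alpha|+|\upsilon|)/\langle x\rangle^{m+1}$. Profiles with $T\ge1$ and $\mathcal N_T(u)\le L$ are bounded by $C_L\langle x\rangle^m$. They are locally equicontinuous by Lemmas 4.1(iii) and 4.2(d), so they form a relatively compact set.

Let $\mathcal K_L$ be the compact set of their limit points as $T\to\infty$, and put $\mathcal K=\bigcup_L\mathcal K_L$. The controls $w_T$ show that $\mathcal K\ne\emptyset$. All profiles, and all elements of $\mathcal K$, satisfy
$$\alpha(x)\ge-C\langle x\rangle,\qquad|\upsilon(x)|\le C,\tag{A.2}$$
with a common constant.

A *plan of length $k$* consists of a control on $[0,k]$ and an $\mathcal F_k^\xi$-measurable pair $(\alpha,\upsilon)$ taking finitely many values in $\mathcal K$. Its cost is
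$$\mathcal C_k(x)=\mathbb E^{x,u}\Big[\int_0^k(f-\lambda)dt+\alpha(x_k)\Big],$$
where the backward equation is solved with terminal value $\upsilon(x_k)$.

**Claim.** For $(\alpha,\upsilon)\in\mathcal K$ and $\varepsilon>0$, some plan of length one satisfies, for all $x$,
$$\mathcal C_1(x)\le\alpha(x)+C\varepsilon\langle x\rangle^{m+1},\qquad|y_0-\upsilon(x)|\le C\varepsilon\langle x\rangle^{m+1},\tag{A.3}$$
where $C$ does not depend on $(\alpha,\upsilon)$ or $\varepsilon$.

To prove this, suppose $(\alpha,\upsilon)\in\mathcal K_L$, and let $L'\ge L$. By compactness, there is a finite subset of $\mathcal K_{L'}$ whose $\varepsilon$-neighborhood contains, for all large $T$, every profile $\Gamma_{T-1}(w)$ with $\mathcal N_{T-1}(w)\le L'$. Choose such a $T$, and a control $u$ with $\mathcal N_T(u)\le L$, for which $\Gamma_T(u)$ is within $\varepsilon$ of $(\alpha,\upsilon)$.

Use $u$ on $[0,1]$. On $\{\mathcal N_{T-1}(u^1)\le L'\}$, let $(\alpha',\upsilon')$ be the first element of the finite set within $\varepsilon$ of $\Gamma_{T-1}(u^1)$. On the complementary event $O$, let $(\alpha',\upsilon')=(\alpha,\upsilon)$.

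By (A.1) and the Cauchy–Schwarz inequality, $\mathbb P^{x,u}(O)\le C(L/(\eta L'))^{1/2}$ for all $x$. By (A.2), on $O$ the function $\alpha'$ exceeds the first component of $\Gamma_{T-1}(u^1)$ by at most $C_L\langle\cdot\rangle^m$. Hence, if $L'$ was chosen large in terms of $L$ and $\varepsilon$, Lemma 4.1(i) gives
$$\|\upsilon'(x_1)-Y(x_1,u^1)\|_r^{x,u}\le C\varepsilon\langle x\rangle^{m+1},$$
$$\mathbb E^{x,u}\big[\alpha'(x_1)-I_{T-1}(x_1,u^1)+\lambda(T-1)\big]\le C\varepsilon\langle x\rangle^{m+1}.$$
Together with (4.1) and Lemma 4.1(ii), these inequalities prove (A.3).

Start from any element of $\mathcal K$, regarded as a plan of length zero. Extend a plan of length $k$ by applying the claim, with $\varepsilon=2^{-k}$, to each of its finitely many terminal pairs. The value of $y_k$ changes by at most $C2^{-k}\langle x_k\rangle^{m+1}$. By (A.3) and Lemma 4.1(i), (ii),
$$\mathcal C_{k+1}(x)\le\mathcal C_k(x)+C2^{-k}\langle x\rangle^{m+1}.$$
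The successive extensions define an admissible control $u^*$ with $\mathcal C_k(x)\le C\langle x\rangle^{m+1}$ for all $k$.

By (A.2) and Lemma 4.1(i), the terminal term of $\mathcal C_k(x)$ has expectation at least $-C\langle x\rangle$. By Lemma 4.1(ii), replacing $\upsilon(x_k)$ with the true bounded value $y_k$ changes the running cost by at most $C$. Therefore
$$I_k(x,u^*)\le\lambda k+C\langle x\rangle^{m+1}.$$
Since $|V_k-\lambda k|\le C$, this is the required bound. ∎
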